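# When An Arbitrary Propensity Score Can Be Recovered From Biased Positive Unlabeled Data With An Unknown Feature Density

Claude

*Autonomous unpublished manuscript*

## Abstract

In biased Positive-Unlabeled (*PU*) learning, each positive instance is labeled with an unknown, feature-dependent probability called the *propensity score*. An arbitrary score is known to be identifiable under *Local Certainty*, meaning that the features determine the class. We show that this is not enough for learning: under Local Certainty alone, no estimator of the class prior or of the classifier is consistent.

We then determine which assumptions are enough. We consider every Borel-parameterized assumption on the class posterior and on where the features may lie. The feature density, taken with respect to a fixed reference measure, is otherwise unrestricted. The prior, the posterior and the inverse propensity weights are each consistently estimable if and only if two conditions hold up to null sets. The posterior must equal a known function wherever it is nonzero. Also, in one fixed feature representation, a closed set must separate the region where it is nonzero from the region where it is zero. If Local Certainty holds and the second condition fails, every prior estimator has worst-case asymptotic error at least 1/2.

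We also treat overlapping classes, when the propensity is a continuous monotone function of a score of known attributes and irreducibility holds given those attributes. There, recovery is possible if and only if the candidate scores are upper semicontinuous in a common representation.

## Introduction

Many datasets record some members of the positive class and say nothing about the remaining instances. A medical record, for example, lists the diagnoses that were made and omits those that were missed. The recorded positives are seldom a fair sample. Their bias is described by the propensity score, the probability that a given positive is labeled. Weighting by its inverse removes the bias and gives access to the class posterior and the class prior (Bekker, Robberechts, and Davis 2019).

Gerych et al. (2022) asked which assumptions on the data allow an *arbitrary* propensity score to be recovered. They examined four standard assumptions and found that only Local Certainty makes the score identifiable. They also noted that no estimator of the class prior had been proposed for that scenario. This leaves two questions. Does identifiability lead to an estimator that converges? And beyond these four assumptions, which ones work?

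The answer to the first question is no. An unlabeled instance may be a negative, or it may be a positive from a region that is rarely labeled. The population distribution tells these cases apart. However, a region that is rarely labeled can be imitated by a negative region sprinkled with tiny, fully labeled islands. One distribution can contain such islands at infinitely many scales, and so mislead an estimator infinitely often.

Our main theorem answers the second question. It says that the usual reading of "separable classes" as zero Bayes error should be replaced by a topological one: *negatives must avoid the closed support of the positives, in some fixed representation of the features*. Sufficiency of this condition builds on classical support estimation. The main work is necessity. From the mere existence of a consistent estimator of one number, the class prior, we obtain a representation in which a histogram recovers the prior, the posterior and the weights.

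Our contributions are as follows.

- We show that Local Certainty admits no consistent estimator, even with a known uniform feature distribution and a smooth propensity score bounded away from zero (Proposition 1).
- We characterize the assumptions under which an arbitrary propensity score is recoverable, among Borel-parameterized assumptions that leave the feature density free on its allowed region (Theorem 1).
- For such assumptions with Local Certainty, we prove an all-or-nothing law. Either a histogram is consistent, or no prior estimator improves on the constant guess 1/2 in worst-case asymptotic error (Theorem 2).
- We give a corresponding characterization for overlapping classes, under conditional irreducibility and a monotone score model for the propensity (Theorem 3).

## Related Work

When the propensity score is constant, irreducibility makes the prior both identifiable and consistently estimable, with no further regularity (Blanchard, Lee, and Scott 2010). For biased labeling, the known positive results are sufficient conditions. They include the two scenarios of Gerych et al. (2022), scores that are constant on clusters (Jain et al. 2020), the double logistic model (Furmańczyk et al. 2023), and exponential tilting models (Liu et al. 2024).

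The closest learning guarantee is due to Mansouri and Ben-David (2025). They give nearly tight sample bounds for deterministic classes of finite VC dimension, under a lower bound on the ratio of the labeled distribution to the positive distribution. Ben-David et al. (2026) characterize proper PAC learning from unbiased positives alone. Both works mainly concern sample bounds that are uniform over a class. We characterize consistency, assume neither bounded capacity nor bounded bias, and allow the posterior to be probabilistic.

Our estimator for an arbitrary score is a histogram version of the Local Certainty estimator of Gerych et al. Its classifier is a histogram version of the support estimator of Devroye and Wise (1980). Le Cam and Schwartz (1960) give an abstract criterion for the existence of consistent estimators, in terms of the laws of samples of all sizes. Dembo and Peres (1994) and Devroye and Lugosi (2002) study which hypotheses can be decided in the limit. Proposition 1 uses the kind of construction over many scales that is familiar from this literature. Our criterion refers only to the class regions, much as the criterion of Angluin (1980) does for identifying languages from positive examples.

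The first step in the proof of Theorem 2 is a standard kernel argument from descriptive set theory (see Solecki 1994). It is also a one-sided relative of the weakly dense sets that van Handel (2013) uses to derive bracketing from uniform laws of large numbers.

## Preliminaries

We work in the single training set scenario. Features $x\in\mathcal X=\mathbb R^d$ have distribution $P$. The class $y$ is hidden, and the label indicator $\ell$ can equal 1 only if $y=1$. Write

$$\eta(x)=p(y=1\mid x),\qquad e(x)=p(\ell=1\mid x,y=1)\in(0,1],$$
$$s(x)=p(\ell=1\mid x)=\eta(x)e(x),\qquad \pi=\int\eta\,dP .$$

A *problem* is a triple $(P,\eta,e)$. The learner sees $n$ independent copies of $(x,\ell)$.

Densities are taken with respect to a fixed $\sigma$-finite Borel measure $\mu$, so features may be continuous, discrete or mixed. Only the null sets of $\mu$ matter, and in proofs we take $\mu$ to be a probability measure.

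**Definition 1.** A *data assumption* $\mathcal A$ is a family $(h_\theta^+,h_\theta^-,\eta_\theta)$ indexed by a Polish space $\Theta$ and jointly Borel in $(\theta,x)$. The regions $h^+_\theta,h^-_\theta\subseteq\mathcal X$ are disjoint. The posterior $\eta_\theta$ is positive on $h_\theta^+$ and zero on $h_\theta^-$. The problems of $\mathcal A$ are all $(P,\eta_\theta,e)$ such that $P\ll\mu$, $P(h_\theta^+\cup h_\theta^-)=1$, and $e:\mathcal X\to(0,1]$ is Borel. We call $\mathcal A$ *locally certain* if $\eta_\theta=1$ on $h^+_\theta$ for every $\theta$.

The index $\theta$ is unknown and may be infinite-dimensional. If the two regions cover $\mathcal X$, a data assumption is simply a model class for the posterior. Leaving a gap between them expresses conditions such as a margin, as in the partial concept classes of Alon et al. (2021).

**Definition 2.** The *prior*, the *posterior* or the *propensity score* is *recoverable* over a set of problems if there are measurable estimators for which, respectively,

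$$|\hat\pi_n-\pi|,\qquad \int|\hat\eta_n-\eta|\,dP,\qquad \int\eta\,\Big|1-\frac{e}{\hat e_n}\Big|\,dP \tag{1}$$

tends to zero in probability on every problem in the set. Here $\hat\pi_n,\hat\eta_n\in[0,1]$ and $\hat e_n>0$.

The third loss is the mean absolute error of the weight $\ell/\hat e_n(x)$. By the bias formula of Bekker, Robberechts, and Davis (2019), it is also the largest population bias of the propensity weighted risk over costs in $[0,1]$. An unweighted loss would ask too little. Under Local Certainty, any consistent estimate of $s$ approaches $e$ on the positives, without revealing which instances those are.

**Lemma 1.** *Over any set of problems, if the posterior or the propensity score is recoverable, then so is the prior.*

*Proof.* Fit the estimator on half of the sample. Average $\hat\eta(x_i)$ or $\ell_i/\hat e(x_i)$ over the other half, and clip to $[0,1]$. Given the first half, the mean absolute difference between a summand and $\eta(x_i)$, respectively $\ell_i/e(x_i)$, is the corresponding loss in (1). Both of these variables have mean $\pi$. Markov's inequality and the law of large numbers finish the proof. □

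Under Local Certainty, $\pi=P(s>0)$, so the prior is identifiable. It is nevertheless not recoverable.

**Proposition 1.** *Let $P$ be uniform on $[0,1]$. Suppose that $\mathbb E\hat\pi_n\to1$ whenever $\eta\equiv1$ and $e$ is smooth and bounded away from zero. Then for every $\varepsilon>0$ there is an open set $h$ of length less than $\varepsilon$ such that $\limsup_n\mathbb E\hat\pi_n=1$ on the problem with $\eta=\mathbf 1_h$ and $e\equiv1$.*

*Proof.* Write $\mathbb E_h$ for expectation when $\eta=\mathbf 1_h$ and $e\equiv 1$. Start from $h_0=\emptyset$ and $n_0=1$. We construct increasing finite unions of open intervals $h_j$ and increasing integers $n_j$ such that

$$\mathbb E_{h_j}\hat\pi_{n_j}>1-1/j,\qquad P(h_j\setminus h_{j-1})<\varepsilon_j:=\varepsilon2^{-j}/n_{j-1}.$$

Choose a smooth $e:[0,1]\to(0,1]$ that equals 1 on $h_{j-1}$ and has integral less than $\varepsilon_j$ outside it. Choose $n_j>n_{j-1}$ with $\mathbb E\hat\pi_{n_j}>1-1/j$ on the problem $(P,1,e)$.

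Cut $[0,1]$ into $m$ equal open intervals. Add each to $h_{j-1}$ independently, with probability equal to $e$ at its midpoint, and consider the fully labeled problem with this random positive set. As $m\to\infty$, the $n_j$ sample points fall in distinct intervals with probability tending to one. The averaged law of the sample therefore converges in total variation to its law under $(P,1,e)$. By Chebyshev's inequality, the added length is below $\varepsilon_j$ with probability tending to one. Some realization thus serves as $h_j$.

Let $h=\bigcup_jh_j$. Then $P(h)<\varepsilon$ and $n_jP(h\setminus h_j)\le\varepsilon2^{-j}$. Hence $\mathbb E_h\hat\pi_{n_j}>1-1/j-\varepsilon2^{-j}$. □

By Lemma 1, the posterior and the propensity score are not recoverable under Local Certainty either.

## Arbitrary Propensity Estimation

We now state the condition that Local Certainty lacks.

**Definition 3.** A data assumption is *topologically separable* if there is a Borel map $\phi$ from $\mathcal X$ to a separable metric space with the following property. For every $\theta$, some closed set contains $\phi(x)$ for $\mu$-almost every $x\in h^+_\theta$ and for $\mu$-almost no $x\in h^-_\theta$.

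The closed set may depend on $\theta$, but the representation $\phi$ may not. An equivalent condition is that there are Borel sets $G_1,G_2,\dots$, which we call *probes*, such that for every $\theta$,

$$\text{almost every }x\in h_\theta^-\text{ lies in some }G_i\text{ with }\mu(G_i\cap h^+_\theta)=0. \tag{2}$$

Given $\phi$, the preimages of a countable base are probes. Given probes, take $\phi=(\mathbf 1_{G_i})_i\in\{0,1\}^{\mathbb N}$. The required closed set consists of the sequences that vanish at every $i$ with $\mu(G_i\cap h_\theta^+)=0$.

**Theorem 1.** *For every data assumption $\mathcal A$, the following are equivalent.*

*(a) The propensity score is recoverable.*

*(b) The posterior is recoverable.*

*(c) The prior is recoverable.*

*(d) The prior is recoverable over those problems of $\mathcal A$ whose propensity score is continuous and bounded away from zero, with an unknown bound.*

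*(e) $\mathcal A$ is topologically separable, and there is one Borel function $\eta_0:\mathcal X\to(0,1]$ such that $\eta_\theta=\eta_0$ almost everywhere on $h^+_\theta$, for every $\theta$.*

Thus Local Certainty, up to a known factor $\eta_0$, is necessary. Topological separability is exactly what must be added to it.

### The Estimator

Let $G_1,G_2,\dots$ be Borel sets that generate the Borel $\sigma$-algebra, and put $k=\lfloor\frac12\log_2n\rfloor$. Let $C_k(x)$ be the cell containing $x$ in the partition generated by $G_1,\dots,G_k$. Let $N(x)$ count the sample points in this cell, and let $L(x)$ count the labeled ones. Define

$$\hat s(x)=\frac{L(x)+1}{N(x)+1},\qquad \hat h=\{x:L(x)\ge1\}. \tag{3}$$

Also write $s_k(x)=p(\ell=1\mid C_k(x))$ and $\beta_k=P(s_k>0,\ s=0)$. Below, convergence in probability of a function of $x$ refers to the sample together with an independent $x\sim P$.

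**Lemma 2.** *On every problem, $N(x)\to\infty$ and $\hat s(x)\to s(x)$ in probability. For every $t>0$,*

$$\mathbb E\,P\big(\hat h\,\triangle\,\{s>0\}\big)\le\beta_k+P(0<s<t)+\frac{2^k}{nt}. \tag{4}$$

*If $\beta_k\to0$, then also $\mathbb E\int|s/\hat s-\mathbf 1_{\{s>0\}}|\,dP\to0$.*

*Proof.* There are at most $\sqrt n$ cells, so those of mass below $n^{-3/4}$ have total mass at most $n^{-1/4}$. Hence $N(x)\to\infty$. Given $x$ and $N(x)$, the count $L(x)$ is binomial with success probability $s_k(x)$. Martingale convergence gives $s_k\to s$ almost everywhere, so $\hat s\to s$.

Almost surely $\hat h\subseteq\{s_k>0\}$, so its false positives have mass at most $\beta_k$. Put $q_C=\int_Cs\,dP$ for each cell $C$. Then

$$\mathbb E\int_{\mathcal X\setminus\hat h}s\,dP=\sum_Cq_C(1-q_C)^n\le 2^k/n .$$

The missed part of $\{s\ge t\}$ therefore has expected mass at most $2^k/(nt)$. This proves (4).

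A binomial variable with parameters $N$ and $p>0$ satisfies $\mathbb E\frac{N+1}{L+1}=\frac{1-(1-p)^{N+1}}{p}\le\frac1p$. Therefore

$$\mathbb E\int\frac s{\hat s}\,dP\le\int_{\{s_k>0\}}\frac s{s_k}\,dP=P(s_k>0)\le P(s>0)+\beta_k .$$

The nonnegative variables $s/\hat s$ converge in probability to $\mathbf 1_{\{s>0\}}$. If $\beta_k\to0$, the upper limit of their means is at most the mean of their limit. Scheffé's lemma then gives convergence in $L^1$. □

### The Lower Bound

For a locally certain assumption, call a problem *fully labeled* if $e\equiv1$. Call it *all-positive* if $\pi=1$ and $e$ is infinitely differentiable and bounded away from zero.

**Theorem 2.** *Let $\mathcal A$ be a locally certain data assumption that is not topologically separable. Let $T_n\in[0,1]$ be statistics, and let $c,\varepsilon>0$. If $\limsup_n\mathbb ET_n\ge c$ on every all-positive problem of $\mathcal A$, then the same holds on some fully labeled problem of $\mathcal A$ with $\pi<\varepsilon$.*

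*In particular, every estimator of the prior satisfies*

$$\sup_{\text{problems of }\mathcal A}\ \limsup_{n\to\infty}\ \mathbb E|\hat\pi_n-\pi|\ \ge\ \tfrac12 . \tag{5}$$

The proof is in the Appendix. In (5), the bad problem is fixed before $n$ grows.

The difficulty beyond Proposition 1 is that we may no longer choose the positive regions. Every region must come from $\mathcal A$, which need not be closed under any set operation. The proof shows that a failure of (2) already forces $\mathcal A$ to contain all the islands we need.

### Proof of Theorem 1

**(e) implies (a) and (b).** Build (3) from the probes interleaved with the rational balls. On any problem of $\mathcal A$, we have $\{s>0\}=h_\theta^+$ up to a $P$-null set. By (2), almost every $x\in h^-_\theta$ has $s_k(x)=0$ for all large $k$. Hence $\beta_k\to0$. Set

$$\hat\eta=\eta_0\mathbf 1_{\hat h},\qquad \hat e=\hat s/\eta_0 .$$

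The posterior loss tends to zero by (4) with $t=n^{-1/4}$. The propensity loss equals $\int\eta_0\,|\mathbf 1_{\{s>0\}}-s/\hat s|\,dP$, which tends to zero by Lemma 2.

**Each of (a) and (b) implies (c), and (c) implies (d).** The first statement is Lemma 1, and the second is immediate.

**(d) implies (e).** Suppose that $\eta_\theta<\eta_{\theta'}$ on a subset of $h_\theta^+\cap h^+_{\theta'}$ of positive measure. By Lusin's theorem, this subset contains a compact set $K$ of positive measure on which $\eta_\theta/\eta_{\theta'}$ is continuous. By Tietze's theorem, the ratio extends to a continuous $e'\le1$ that is bounded away from zero. With $P=\mu(\cdot\mid K)$, the problems $(P,\eta_\theta,1)$ and $(P,\eta_{\theta'},e')$ produce the same data and have different priors. This contradicts (d).

Any two posteriors therefore agree almost everywhere on the intersection of their positive regions. Choose countably many regions $h^+_{\theta_i}$ whose union has the largest possible measure. This union contains every $h_\theta^+$ up to a null set. Define $\eta_0(x)=\eta_{\theta_i}(x)$ for the first $i$ with $x\in h^+_{\theta_i}$, and $\eta_0=1$ outside the union. This is the required function.

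Let $\mathcal A^\circ$ be the locally certain assumption with the same regions as $\mathcal A$. Given data from a problem of $\mathcal A^\circ$, keep each label independently with probability $\eta_0(x_i)$. The result is data from the problem of $\mathcal A$ with the same $\theta$, $P$ and $e$.

Apply the estimator from (d) to these data, divide by $\frac1n\sum_i\eta_0(x_i)$, and clip to $[0,1]$. Let $T_n$ be the average of the result over the random deletions. On all-positive and on fully labeled problems,

$$\mathbb ET_n\to\int_{h^+_\theta}\eta_0\,dP\Big/\int\eta_0\,dP .$$

The limit is 1 if $P(h^+_\theta)=1$, and is less than 1 otherwise. By Theorem 2 with $c=1$ and $\varepsilon=1/2$, the assumption $\mathcal A^\circ$ must be topologically separable. This property depends only on the regions, so $\mathcal A$ has it too. □

The posterior estimator in this proof uses only $n$ and the labeled points. For these assumptions, the features of the unlabeled points never enlarge the range of what can be learned consistently.

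## Attribute-Based Propensity Estimation

By Theorem 1, learning an unknown degree of class overlap requires a restriction on the propensity score or on the feature density. The standard restriction is that the score depends only on some known attributes (Bekker, Robberechts, and Davis 2019).

Write $x=(v,w)$, where $v$ holds these attributes and $w$ has at least one coordinate. Now let $\mu$ be a reference measure for $v$. Let $r_\theta(v)\in[0,1]$ be a jointly Borel family of candidate *scores*, indexed by a Polish space. The *attribute scenario* consists of all problems with the following properties.

1. The law of $v$ has a density with respect to $\mu$. The law of $w$ given $v$ is arbitrary.
2. $e=\psi(r_\theta(v))$ for an unknown $\theta$ and an unknown continuous nondecreasing $\psi:[0,1]\to(0,1]$.
3. For $P$-almost every $v$, the essential supremum of $\eta(v,w)$ given $v$ equals 1. The posterior is otherwise arbitrary.

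The third property is irreducibility given the attributes. It makes $e(v)$ the conditional essential supremum of $s(v,w)$. The propensity score is therefore identifiable for *every* family of scores.

**Theorem 3.** *In the attribute scenario, recoverability of the propensity score, of the posterior, and of the prior are each equivalent to the following condition. There is a Borel map $\phi$ into a separable metric space such that every $r_\theta$ equals, $\mu$-almost everywhere, an upper semicontinuous function of $\phi(v)$.*

*Proof.* **Sufficiency.** Form cells $C_k(v)$ as before, using the preimages under $\phi$ of a countable base together with the rational balls. Upper semicontinuity and the properties of $\psi$ give

$$\limsup_{k\to\infty}\ \operatorname*{ess\,sup}_{C_k(v)}e\ \le\ e(v)\quad\text{for almost every }v. \tag{6}$$

Let $W_1,W_2,\dots$ list the dyadic cubes in the space of $w$. Let $N_j(v)$ and $L_j(v)$ count the points and the labeled points in $C_k(v)\times W_j$. We localize the confidence-bound idea of Blanchard, Lee, and Scott (2010):

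$$\tilde e(v)=\max_{j\le k}\Bigg(\frac{L_j(v)}{N_j(v)}-\sqrt{\frac{\log n}{N_j(v)}}\Bigg),$$

where a term with $N_j(v)=0$ is read as zero.

There are at most $k2^k\le n$ sets $C\times W_j$. By Hoeffding's inequality, with probability at least $1-1/n$, every term is at most the corresponding $p(\ell=1\mid C\times W_j)$. This in turn is at most $\operatorname{ess\,sup}_Ce$. Thus (6) gives $(\tilde e-e)_+\to0$ in probability.

Now fix $j$. On the set of $v$ with $P(W_j\mid v)>0$, martingale convergence and $N(v)\to\infty$ show that the $j$th term converges in probability to

$$e(v)\,\mathbb E[\eta\mid v,\ w\in W_j].$$

The supremum of these limits over $j$ is $e(v)$, by irreducibility and martingale convergence along dyadic cubes. Hence $\tilde e\to e$ in probability.

To control the weights, let $u(v)=p(\ell=1\mid v)$, so that $0<u\le e$. Let $\hat u$ be the estimate (3) computed from $(v,\ell)$, and put $\hat e=\max(\tilde e,\hat u)$. Then $\hat e\to e$ in probability. Since $u>0$, Lemma 2 gives

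$$\mathbb E\int\Big|\frac s{\hat u}-\frac su\Big|\,dP=\mathbb E\int\Big|\frac u{\hat u}-1\Big|\,dP\to0 .$$

The variables $s/\hat e\le s/\hat u$ are therefore uniformly integrable. They converge in probability to $\eta$, so the propensity loss $\int|\eta-s/\hat e|\,dP$ tends to zero. The posterior is recovered by $\min(1,\hat s/\hat e)$, and the prior by Lemma 1.

**Necessity.** By Lemma 1, we may assume that the prior is recoverable. Consider the locally certain assumption on $v$ with regions

$$h^+=\{r_\theta\ge b\},\qquad h^-=\{r_\theta\le a\},$$

indexed by $\theta$ and rationals $0\le a<b\le1$. Take data $(v,\ell)$ from one of its problems, with prior $\pi$. Turn the label into a feature by setting $w=(\ell,0,\dots,0)$. Create a new label that equals 1 if $\ell=1$ and is a fair coin otherwise.

The new data come from the attribute scenario. To see this, take $\psi=\frac12$ on $[0,a]$ and $\psi=1$ on $[b,1]$. Take the posterior to be $\frac12$ when $v\in h^+$ and $w=0$, and 1 elsewhere. Irreducibility holds because $\ell=1$ has positive probability at every $v\in h^+$. The new prior is

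$$\pi'=1-\tfrac12\big(\pi-p(\ell=1)\big).$$

So $\pi$ is recoverable, and Theorem 1 supplies probes $G_i$. For almost every $v$ and all rationals with $r_\theta(v)\le a<b\le 1$, some probe contains $v$ and has $r_\theta<b$ almost everywhere on it. Consequently

$$r_\theta(v)=\inf_{i:\,v\in G_i}\ \operatorname*{ess\,sup}_{G_i}r_\theta\quad\text{almost everywhere},$$

with $\inf\emptyset=1$. The right side is an upper semicontinuous function of $\phi(v)=(\mathbf 1_{G_i}(v))_i$. □

## Examples

We apply the characterizations to familiar assumptions. The first four groups of examples are locally certain.

**Closed regions and margins.** The identity map satisfies Definition 3 when the positive region is closed, when its boundary is null, or when the classes have an unknown positive margin. In particular, the assumption that the positives are $\{f\ge0\}$ for some continuous $f$ permits recovery.

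**Finite capacity.** For every $\varepsilon>0$, a countable VC class is covered by finitely many brackets $g^-\subseteq h\subseteq g^+$ with $\mu(g^+\setminus g^-)\le\varepsilon$ (Adams and Nobel 2012; van Handel 2013, Theorem 1.6). Given a VC class of positive regions, apply this to a countable subclass that is dense in measure. The complements of the sets $g^+$, over $\varepsilon=1,\frac12,\frac13,\dots$, are probes for the whole class. Probes can be pooled, so countable unions of VC classes also permit recovery.

**Open regions.** Let $\mu$ be Lebesgue measure on $[0,1]$. Assume that the positives form a union of open intervals $I_j$ with lengths at most $4^{-j}$, and that the rest is negative. Given any proposed probes, choose $I_j$ to meet $G_j$ in positive measure whenever $\mu(G_j)>0$. The negative region has measure at least $2/3$, yet every non-null probe meets the positives. So (2) fails and (5) applies.

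This class is totally bounded in $L^1(\mu)$, while closed sets are dense among all measurable sets. Metric entropy under $\mu$ therefore does not decide recoverability.

**Kernel models.** Let $\mu$ be Lebesgue measure, and let the positives be $\{f>0\}$ with all other points negative. If $f$ ranges over the Hilbert space of the Gaussian kernel, recovery is possible, because a nonzero analytic function has a null zero set. For the Laplace kernel it is impossible. That space contains all smooth bump functions, so every open set arises from a rapidly converging sum of bumps. The preceding argument then applies with small balls in place of intervals.

**Overlapping classes.** Taking all continuous scores in Theorem 3 shows that continuity of $e(v)$ and conditional irreducibility suffice, with no regularity of the posterior. Conditional irreducibility alone does not suffice. Applying the reduction in that proof to Proposition 1 rules out consistency with one uniform attribute, one further binary feature, and $e,\eta\in\{\frac12,1\}$.

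## Conclusion

For biased PU data, an identifiable propensity score need not be recoverable. When the feature density is unrestricted on its allowed region, an arbitrary score is recoverable exactly when the classes are locally certain up to a known factor and topologically separable. In the attribute scenario, upper semicontinuity plays the same role. In both cases a histogram in a suitable representation succeeds whenever any method does.

These results characterize consistency and do not give optimal rates. The necessity statements use the freedom of the feature density. If the density is known or bounded, our conditions remain sufficient, but we do not claim that they remain necessary. We also leave open the case of feature distributions with no common reference measure.

## Appendix: Proof of Theorem 2

Inclusions between subsets of $\mathcal X$ are understood up to $\mu$-null sets. The distance between two such sets is $\mu(A\triangle B)$, which makes them a separable metric space. We write $\|\cdot\|$ for the total variation norm of a signed measure.

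Besides the Baire category theorem, we use three standard facts (Kechris 1995, Theorems 3.11, 13.11 and 24.14).

- A $G_\delta$ subset of a Polish space is Polish.
- A Borel map from a Polish space to a separable metric space is continuous for some finer Polish topology.
- A bounded semicontinuous function on a Polish space is continuous at the points of a dense $G_\delta$ set.

By Fubini's theorem, $\theta\mapsto(h^+_\theta,h^-_\theta)$ is Borel. By the second fact, we may assume that it is continuous.

### Step 1: Finding negatives that nearby parameters declare positive

Call $U\subseteq\Theta$ *$\delta$-small* if some countable family of Borel sets contains, for each $\theta\in U$, a member $g$ with

$$h^+_\theta\subseteq g,\qquad\mu(g\cap h^-_\theta)<\delta .$$

Subsets and countable unions of $\delta$-small sets are $\delta$-small. If $\Theta$ were $\frac1j$-small for every $j$, the complements of all the sets $g$ involved would satisfy (2). So we can fix $\delta>0$ for which $\Theta$ is not $\delta$-small.

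The union of all open $\delta$-small sets is $\delta$-small, because $\Theta$ has a countable base. Its complement $F$ is therefore nonempty and closed. No nonempty relatively open subset of $F$ is $\delta$-small. Indeed, if $U$ is open and $U\cap F$ is $\delta$-small, then so is $U$, and hence $U$ misses $F$.

For relatively open $U\subseteq F$, let $g(U)$ be the union of the regions $h^+_\theta$ over a countable dense subset of $U$. By continuity, $g(U)$ contains $h^+_\theta$ for every $\theta\in U$. It is thus independent of the dense subset and increasing in $U$. With $U_j(\theta)$ the open ball of radius $1/j$ in $F$, define

$$\bar h_\theta=\bigcap_{j\ge1}g(U_j(\theta)).$$

Then $\bar h_\theta\subseteq g(U)$ whenever $\theta\in U$. Moreover,

$$\mu(\bar h_\theta\cap h^-_\theta)\ge\delta\qquad\text{for all }\theta\in F. \tag{7}$$

Otherwise $\mu(g(U_j(\theta))\cap h^-_\theta)<\delta$ for some $j$. By continuity, the single set $g(U_j(\theta))$ would then make a neighborhood of $\theta$ in $F$ $\delta$-small.

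For $\theta'\in U_j(\theta)$ we have $\bar h_{\theta'}\subseteq g(U_j(\theta))$. Hence $\mu(\bar h_{\theta'}\setminus\bar h_\theta)\to0$ as $\theta'\to\theta$, and $\theta\mapsto\mu(\bar h_\theta)$ is upper semicontinuous. Let $F'$ be its set of continuity points, a dense $G_\delta$ subset of $F$. Since

$$\mu(\bar h_{\theta'}\triangle\bar h_\theta)=2\mu(\bar h_{\theta'}\setminus\bar h_\theta)+\mu(\bar h_\theta)-\mu(\bar h_{\theta'}),$$

the map $\theta\mapsto\bar h_\theta$ is continuous on $F'$.

Fix $\theta_0\in F'$. The set $\bar h_{\theta_0}$ lies in $g(F)$, which is a countable union of positive regions. By (7), one of these regions, say $B=h^+_{\theta^*}$, meets $\bar h_{\theta_0}\cap h^-_{\theta_0}$ in positive measure. For $\theta\in F'$, put

$$S_\theta=B\cap h^+_\theta,\qquad D_\theta=B\cap\bar h_\theta\cap h^-_\theta .$$

Both sets depend continuously on $\theta$, and $\mu(D_{\theta_0})>0$. All feature distributions below are concentrated on $B$, where the parameter $\theta^*$ declares every point positive.

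### Step 2: Finding an open set of problems on which the statistic has settled

Let $L^1_+$ be the nonnegative functions in $L^1(\mu)$. For $z=(\theta,f_1,f_0)\in F'\times L^1_+\times L^1_+$, define a finite measure $M_z$ on pairs $(x,\ell)$. It has density $f_1\mathbf 1_{S_\theta}$ on $\ell=1$ and density $f_0\mathbf 1_{D_\theta}$ on $\ell=0$. The map $z\mapsto M_z$ is continuous in total variation. Therefore

$$Z=\{z:\ M_z(\ell=1)<\varepsilon\,M_z(\ell=0)\}$$

is open, and hence Polish. It contains $(\theta_0,0,1)$.

For $z\in Z$, the normalization of $M_z$ is the data distribution of a fully labeled problem of $\mathcal A$, with parameter $\theta$ and prior below $\varepsilon$. For any nonzero finite measure $M$, write $\mathbb E_M$ for expectation under independent sampling from its normalization.

Suppose that the hypothesis of the theorem holds and its conclusion fails. Then the closed sets

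$$Z_N=\{z\in Z:\ \mathbb E_{M_z}T_n\le c-1/N\ \text{ for all }n\ge N\}$$

cover $Z$. By the Baire category theorem, some $Z_N$ contains a nonempty open set $O$.

Fix $z=(\theta,f_1,f_0)\in O$. By inner regularity, a small change of $f_1$ and $f_0$ keeps $z$ in $O$ and makes the labeled and unlabeled parts of $M_z$ concentrate on disjoint compact sets $K_1\subseteq S_\theta$ and $K_0\subseteq D_\theta$. Let $\nu$ be the probability measure proportional to $f_0\mathbf 1_{D_\theta}\mu$.

Since $O$ is open, there are $t>0$ and an open neighborhood $V$ of $\theta$ in $F'$ such that

$$(\theta',\,f_1+tq,\,f_0)\in O\quad\text{for all }\theta'\in V\text{ and all probability densities }q. \tag{8}$$

Let $M^*$ be $M_z$ with the labeled mass $t\nu$ added, and let $a$ be its total mass. Its feature distribution is concentrated on $K_0\cup K_1\subseteq B$. The label probability is 1 on $K_1$ and a constant $\gamma\in(0,1)$ on $K_0$. Some smooth function with values in $[\gamma,1]$ takes these two values on these disjoint compact sets. So $M^*$ describes an all-positive problem with parameter $\theta^*$. By hypothesis, we can fix $n\ge N$ with

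$$\mathbb E_{M^*}T_n>c-1/N. \tag{9}$$

### Step 3: Imitating the all-positive problem from inside the open set

Let $m\ge1$ and $\rho\in(0,1)$. Since $\nu(\bar h_\theta)=1$ and $\nu\ll\mu$, there is an open neighborhood $V_0\subseteq V$ of $\theta$ on which

$$\nu(\bar h_{\theta'})>1-\rho,\qquad\|M_{(\theta',f_1,f_0)}-M_z\|<\rho. \tag{10}$$

We draw random sets $A_1,\dots,A_m\subseteq\mathcal X$ and nonempty open sets $V_0\supseteq V_1\supseteq\dots\supseteq V_m$ in turn.

Given $V_{j-1}$, choose a dense sequence $\theta_1,\theta_2,\dots$ in it. Write $V_{j-1}=U\cap F'$ with $U$ open in $F$. The sequence is also dense in $U$, so

$$\bigcup_ih^+_{\theta_i}=g(U)\supseteq\bar h_{\theta_1}.$$

Partition $\mathcal X$ into the sets $E_i=h^+_{\theta_i}\setminus\bigcup_{i'<i}h^+_{\theta_{i'}}$ for $i\ge1$ and a remainder $E_0$. By (10), $\nu(E_0)<\rho$. Draw an index $i$ with probability $\nu(E_i)$, and put

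$$A_j=E_i,\qquad\nu_j=\nu(\cdot\mid A_j).$$

If $i=0$, let $V_j=V_{j-1}$. Otherwise let

$$V_j=\{\theta'\in V_{j-1}:\ \nu_j(h^+_{\theta'})>1-\rho\}.$$

This set is open because $\nu_j\ll\mu$, and it contains $\theta_i$. After $m$ draws, choose $\theta'\in V_m$. The procedure has countably many outcomes, so all of these choices are measurable.

The construction has two properties. First, the final parameter declares almost all of every island positive, on average:

$$\mathbb E\,\nu_j(\mathcal X\setminus h^+_{\theta'})\le2\rho\qquad\text{for each }j. \tag{11}$$

Second, the conditional mean of $\nu_j$ given the earlier draws is $\sum_i\nu(E_i)\,\nu(\cdot\mid E_i)=\nu$, whichever partition was used. By the tower property,

$$\mathbb E\,[\nu_{j_1}\otimes\dots\otimes\nu_{j_r}]=\nu^{\otimes r}\qquad\text{for distinct }j_1,\dots,j_r. \tag{12}$$

Let $\bar\nu=\frac1m\sum_j\nu_j$, with density $q$, and put $z'=(\theta',f_1+tq,f_0)$. By (8), $z'\in O\subseteq Z_N$. So for every outcome,

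$$\mathbb E_{M_{z'}}T_n\le c-1/N. \tag{13}$$

Let $\tilde M$ be $M_z$ with the labeled mass $t\bar\nu$ added. Its total mass is $a$. Since $\bar\nu$ is concentrated on $B$, (10) and (11) give $\mathbb E\|M_{z'}-\tilde M\|\le(1+2t)\rho$. Normalizing multiplies this distance by at most $2/a$, and passing to $n$ samples multiplies it by at most $n$. Hence

$$\mathbb E\,\big|\mathbb E_{M_{z'}}T_n-\mathbb E_{\tilde M}T_n\big|\le\frac{2n(1+2t)\rho}{a}. \tag{14}$$

It remains to compare $\tilde M$ with $M^*$. To sample from $\tilde M$, draw from $M_z$ with probability $1-t/a$. Otherwise, choose $j$ uniformly from $\{1,\dots,m\}$ and draw a labeled point from $\nu_j$. Sampling from $M^*$ is the same procedure with each $\nu_j$ replaced by $\nu$.

Use the same component choices in both procedures. In $n$ draws, some $j$ is repeated with probability at most $n^2/m$. Given any choices without a repetition, (12) shows that the two samples have exactly the same law after averaging over the construction. Thus

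$$\big|\mathbb E\,\mathbb E_{\tilde M}T_n-\mathbb E_{M^*}T_n\big|\le n^2/m. \tag{15}$$

Combining (13), (14) and (15) gives

$$\mathbb E_{M^*}T_n\le c-\frac1N+\frac{2n(1+2t)\rho}{a}+\frac{n^2}{m}.$$

The quantities $n$, $t$ and $a$ were fixed before $\rho$ and $m$. Letting $\rho\to0$ and $m\to\infty$ contradicts (9). This proves the first assertion.

For (5), take $T_n=\hat\pi_n$ and $c=1/2$. If some all-positive problem has $\limsup_n\mathbb E\hat\pi_n<1/2$, its asymptotic error exceeds $1/2$. Otherwise, for every $\varepsilon>0$, some fully labeled problem has $\limsup_n\mathbb E|\hat\pi_n-\pi|\ge1/2-\varepsilon$. □
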